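# How often must malleable jobs be resized?

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler can change the number of cores held by a running malleable job, but each such *resize* is expensive. Li, Harchol-Balter and Berg gave two policies that are optimal to first order as the number of cores $n$ grows (one under an attractor assumption). One never resizes a job. The other resizes on the order of $n$ jobs at every arrival. We ask how much resizing is needed. We measure a policy by its *gap*: its weighted mean response time minus the relaxed lower bound.

We assume Poisson arrivals at a fixed load below one, finitely many classes with smooth, strictly concave speedup functions, and fractional allocations. For phase-type job sizes and any fixed $\varepsilon>0$, we prove that the smallest gap achievable with an average of $r\ge n^{-1/3+\varepsilon}$ resizes per job is
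$$\Theta\!\left(\frac1n\Big(1+\frac{\log^2 n}{r}\Big)\right).$$
Thus order $\log^2 n$ resizes per job are necessary and sufficient for the best possible order, $1/n$. The lower bound allows policies that know job sizes. The matching policy does not use them.

For exponential sizes, when the relaxed solution parallelizes every class, we find the order of the best gap of size-blind policies for every $r\ge0$. Without resizing it is $\Theta(n^{-2/3})$. For a single class with deterministic sizes, every policy that never resizes has gap $\Omega(n^{-1/2})$.

## 1 Introduction

In the problem of Core Allocation to Malleable jobs (CAM), a stream of jobs shares $n$ cores. Each job can run on any number of cores, with diminishing returns, and the goal is to minimize weighted mean response time. The standard model lets the scheduler change allocations for free. Real systems must often checkpoint and restart a job to do so, and [2] measures 20 to 120 seconds for one resize of a training job.

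### 1.1 Two extremes

Li, Harchol-Balter and Berg [1] study CAM in the mean field regime, where the arrival rate grows in proportion to $n$. They give two policies whose response times converge to a relaxed lower bound.

- **FW-CAM** gives each class a fixed width and never resizes. It leaves more than $n^{3/4}$ cores idle on average, so its gap is $\Omega(n^{-1/4})$ by Lemma 1 below.
- **GLAM** recomputes a price for cores at every arrival and completion. Each new price changes the allocation of every job that has more than one core. GLAM converges much faster in simulation, and its optimality proof assumes a global attractor.

The two policies are equivalent to first order, although their resize counts differ by order $n$ per job. This raises the question that we answer: *what is the smallest gap that can be achieved with $r$ resizes per job?*

### 1.2 Our approach

The demand for cores fluctuates on every scale from $1$ to $\sqrt n$. Absorbing a fluctuation with few jobs is inefficient, because speedups are concave. Absorbing it with many jobs takes many resizes.

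Our policy, **Ladder**, keeps one pool of jobs for each dyadic scale. Small pools follow the small, fast fluctuations, and large pools follow the large, slow ones. Our lower bound shows that every policy must pay separately for each scale. The number of scales enters once through efficiency and once through the resize count, which produces the factor $\log^2 n$.

### 1.3 Our contributions

Under the assumptions of Section 3, the best gaps are as follows.

| Average resizes per job | Order of the best gap | Setting |
|---|---|---|
| $\log^2 n$ or more | $1/n$ | phase-type sizes |
| any positive constant | $(\log^2 n)/n$ | phase-type sizes |
| $n^{-\alpha}$, with $0<\alpha<1/3$ | $n^{\alpha-1}\log^2 n$ | phase-type sizes |
| $n^{-1/3}$ or fewer, including none | $n^{-2/3}$ | exponential sizes, size-blind policies, every class parallelized |

Section 5 proves the lower bounds. Section 6 defines Ladder and analyzes it without any attractor assumption. Section 7 treats the smallest budgets.

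## 2 Prior Work

### 2.1 Scheduling with limited reallocation

Berg, Dorsman and Harchol-Balter [3] show that a well-chosen fixed width is nearly optimal in large systems with one speedup function. Ghanbarian et al. [4] give an asymptotically optimal policy for jobs that cannot be resized, in a loss model with integer allocations. The relaxed problem is solved in [11]. Resizing overheads are added to it in [2], where the cluster can grow and shrink, so fluctuations need not be absorbed.

Im et al. [5] bound the reallocations needed for constant-factor fairness. Blue, Im and Lindermayr [6] obtain constant competitive ratios for malleable jobs with few preemptions. We know of no earlier result that relates the vanishing gap in CAM to the number of resizes.

### 2.2 Related techniques

Kim and Randhawa [7] show that two state-dependent prices reduce the loss in a large queue from order $n^{1/2}$ to order $n^{1/3}$. Our policy without resizing adapts their idea to job widths. Our lower bound is modeled on the fact that Brownian paths just fail to lie in the Besov space $B^{1/2}_{1,1}$; see [8]. Lemma 3 is a version of Hajek's drift bound [9]. The Appendix uses the principle that right-half-plane zeros limit cheap control [10].

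## 3 Our Problem Setting

### 3.1 Job classes

There are $n$ cores and finitely many classes. Class-$i$ jobs arrive in independent Poisson processes of rate $\lambda_i n$. They have weight $c_i>0$ and i.i.d. sizes distributed as $X_i>0$. Let $\lambda=\sum_i\lambda_i$, and assume $\sum_i\lambda_i\mathbf E X_i<1$.

A job may hold any real number $k\in\{0\}\cup[1,\infty)$ of cores. It then works at rate $s_i(k)$, where $s_i(0)=0$. On $[1,\infty)$, the function $s_i$ is increasing and $C^2$, with
$$s_i(1)=1,\qquad s_i'(1)<1,\qquad s_i''<0,\qquad s_i(k)=o(k).$$
These are the speedup assumptions made for GLAM in [1], with $s_i''$ also continuous and negative at $1$.

### 3.2 The relaxed solution

There are a price $\ell>0$ and widths $k_i^*\ge1$ such that $k_i^*$ minimizes $(c_i+\ell k)/s_i(k)$ over $k\geq 1$, and
$$\sum_i\rho_i=1,\qquad\text{where }\rho_i=\frac{\lambda_i k_i^*\,\mathbf E X_i}{s_i(k_i^*)}$$
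(see [1], proof of Theorem 4). The relaxed lower bound is
$$T^*=\frac1\lambda\sum_i\frac{\lambda_i c_i\,\mathbf E X_i}{s_i(k_i^*)}.$$
Because the load is below one, some width exceeds $1$. We label the classes so that $k_1^*>1$.

### 3.3 Policies and performance metrics

The system starts empty. Policies are online, may be randomized, and use piecewise constant allocations. They may see the sizes of the jobs present. A policy is *size-blind* if it sees only arrival times, classes and completion times.

A *resize* is any change in a job's allocation after it first receives cores and before it completes. Pausing and resuming both count. A policy *uses at most $r$ resizes per job* if
$$\limsup_{\tau\to\infty}\frac{\mathbf E[\text{resizes in }[0,\tau]]}{\lambda n\tau}\le r.$$

Write $\langle f\rangle=\limsup_{\tau\to\infty}\tau^{-1}\mathbf E\int_0^\tau f(t)\,dt$, and let $N_i$ be the number of class-$i$ jobs present. Following Little's law, we define the weighted mean response time and the gap by
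$$T=\frac{\langle\sum_i c_iN_i\rangle}{\lambda n},\qquad \Delta=T-T^*.$$
Let $\Delta_n(r)$ be the infimum of $\Delta$ over policies that use at most $r$ resizes per job. Let $\Delta_n^{\rm blind}(r)$ be the same infimum over size-blind policies.

Throughout, $n$ is large. The letters $c$ and $C$ denote positive constants that depend only on the workload, and on $\varepsilon$ where it appears.

### 3.4 Main results

**Theorem 1.** *Let job sizes be phase-type, and fix $\varepsilon>0$. Uniformly over $r\ge n^{-1/3+\varepsilon}$, both $\Delta_n(r)$ and $\Delta_n^{\rm blind}(r)$ are*
$$\Theta\!\left(\frac1n\Big(1+\frac{\log^2n}{r}\Big)\right).$$

To cover all budgets, define
$$g_n(r)=1+\frac{\log^2(e\,n\,\bar r^{\,3})}{\bar r},\qquad \bar r=\max\{r,n^{-1/3}\}.$$
Note that $g_n(r)\le Cn^{1/3}$ for all $r$.

**Theorem 2.** *Let job sizes be exponential, and suppose that $k_i^*>1$ for every class. Uniformly over $r\ge0$,*
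$$\Delta_n^{\rm blind}(r)=\Theta\big(g_n(r)/n\big)\qquad\text{and}\qquad \Delta_n(r)\ge c\,(\log n)^{-1/3}g_n(r)/n.$$

The behavior without resizing depends on the size distribution.

**Proposition 1.** *For a single class with deterministic sizes, every policy that never resizes has $\Delta\ge c\,n^{-1/2}$.*

## 4 Preliminaries: The gap as a rate of waste

Define
$$v_i=\frac{c_i+\ell k_i^*}{s_i(k_i^*)},\qquad \varphi_i(k)=c_i+\ell k-v_is_i(k),\qquad \sigma_i(k)=\frac{s_i(k)}{s_i(k_i^*)}.$$
On $[1,\infty)$, the function $\varphi_i$ has positive second derivative and attains its minimum $0$ at $k_i^*$. Also $\varphi_i(0)=c_i$. Hence every allowed allocation $k=k_i^*+d$ satisfies
$$\varphi_i(k)\ge c\min\{d^2,|d|\},\qquad |1-\sigma_i(k)|\le|d|. \tag{1}$$
If $k_i^*>1$, then also $\varphi_i(k)\le Cd^2$ for small $|d|$, and $k_i^*\sigma_i'(k_i^*)<1$. The last inequality holds because $s_i(k)-ks_i'(k)$ is increasing and is positive at $k=1$.

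A job subscript $j$ on a class quantity refers to the class of job $j$. Let $k_j(t)$ be the job's allocation and $I(t)$ the number of idle cores. The *waste rate* is
$$\omega(t)=\ell I(t)+\sum_{j\text{ present}}\varphi_j(k_j(t)).$$
We write $G=\lambda n\Delta$ and $N=\sum_iN_i$.

**Lemma 1.** *Every policy has $G\le\langle\omega\rangle$. If $G<\infty$, there is a sequence $\tau\to\infty$ along which $\mathbf EN(\tau)$ is bounded and $\limsup\tau^{-1}\mathbf E\int_0^\tau\omega\le G$.*

*Proof.* At all times, $\sum_ic_iN_i=\omega-\ell n+\sum_jv_js_j(k_j)$. Let $W(\tau)$ be the remaining work at time $\tau$, with job $j$ weighted by $v_j$. Since $\sum_i\lambda_iv_i\mathbf EX_i=\lambda T^*+\ell$, integration gives
$$\mathbf E\int_0^\tau\sum_ic_iN_i=\lambda nT^*\tau+\mathbf E\int_0^\tau\omega-\mathbf EW(\tau).$$
This proves the first claim.

If $G<\infty$, then $\mathbf EN(\tau)$ is bounded along some sequence $\tau\to\infty$. For every $x>0$,
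$$\mathbf EW(\tau)\le Cx\,\mathbf EN(\tau)+Cn\tau\max_i\mathbf E[X_i;X_i>x].$$
So $\mathbf EW(\tau)/\tau\to0$ along that sequence. ∎

We also need two standard estimates.

**Lemma 2.** *Let $A$ be the sum of a function bounded by $b$ in absolute value over the points of a Poisson process. Suppose that $cb^2\le\operatorname{Var}A<\infty$. If $Z$ is independent of $A$, then $\mathbf E|A+Z|\ge c'\sqrt{\operatorname{Var}A}$.*

*Proof.* The fourth central moment of $A$ is at most $3(\operatorname{Var}A)^2+b^2\operatorname{Var}A$. Hölder's inequality then gives $\mathbf E|A-\mathbf EA|\ge c''\sqrt{\operatorname{Var}A}$. With $A'$ an independent copy, $\mathbf E|A-\mathbf EA|\le\mathbf E|A-A'|\le2\mathbf E|A+Z|$. ∎

Write $\mathcal DV$ for the drift of a function $V$ of a Markov jump process, that is, the generator applied to $V$.

**Lemma 3.** *Let $H\ge1$. Suppose that $V\ge0$ has a finite, deterministic initial value and has jumps of size at most $C$ at total rate at most $Cn$. Suppose that $\mathcal DV\le Cn/H$ always, and that $\mathcal DV\le-cn/H$ when $V\ge CH$. Then $\langle e^{aV/H}\rangle\le C'$ for some constants $a,C'>0$.*

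*Proof.* For small $a$, Taylor's theorem gives
$$\mathcal De^{aV/H}\le e^{aV/H}\Big(\frac{a\,\mathcal DV}{H}+\frac{Ca^2n}{H^2}\Big)\le\frac n{H^2}\big(C''-c''e^{aV/H}\big).$$
Take expectations and average over time. All terms are integrable, because the number of jumps is dominated by a Poisson variable. ∎

## 5 A lower bound for every policy

### 5.1 Intuition behind the bound

In a window of length $\eta$, new arrivals create an unpredictable demand of order $\sqrt{n\eta}$ cores. The policy must offset this demand. An allocation held for time $u$ is most useful for this purpose when $\eta$ is close to $u$, so different scales need different resizes.

A policy that knows job sizes has a second option: it can time departures to cancel arrivals. We show that this is no cheaper.

### 5.2 One scale

Fix a horizon $\tau\ge2$. A *piece* is a maximal subinterval $P$ of $[0,\tau]$ on which a given job is present and has a constant allocation. Write this allocation as $k_j^*+d_P$, and the length of the piece as $|P|$.

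Call the piece *light* if $|d_P|<1$. The job is then running, and its speed is bounded above and below by positive constants. By (1),
$$\sum_{P\text{ light}}d_P^2|P|+\sum_{P\text{ not light}}|d_P||P|\le C\int_0^\tau\omega. \tag{2}$$
Fix $\eta_*\in(0,1]$ with $\mathbf P(X_1/s_1(k_1^*)\ge\eta_*)\ge1/2$.

**Lemma 4.** *For every policy and every $\eta\in[1/n,\eta_*]$,*
$$c\,\tau\sqrt{n\eta}\le\mathbf E\Big[\int_0^\tau\omega+\sum_{P\text{ light}}|d_P|\min\{|P|,\eta\}\Big].$$

*Proof.* Consider a window $J=(t_0,t_1]$ of length $\eta$. Let $\psi$ equal $-1$ on its first half and $+1$ on its second half. Put $d_j(t)=k_j(t)-k_j^*$ while job $j$ is present, and $d_j(t)=0$ otherwise. Since $I+\sum_jk_j=n$ and $\int_J\psi=0$,
$$0=\int_J\psi I+\sum_j\int_J\psi d_j+\sum_jk_j^*\int_J\psi\,\mathbf 1\{j\text{ present}\}. \tag{3}$$

Let $R_j(t)$ be the job's remaining work divided by $s_j(k_j^*)$. Its *projected departure time* is $\beta_j(t)=t+R_j(t)$, which we freeze at completion. While the job is present, $\beta_j'=1-\sigma_j(k_j)$.

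Within $J$, the quantity $\min\{\beta_j,t_1\}$ moves only when $R_j\le\eta$. At time $t_1$ it equals the smaller of $t_1$ and the true departure time.

In the last sum of (3), replace each departure time by its projection at time $t_0$, or at the job's arrival if that is later. By (1), this changes the $j$th term by at most $C\int_J|d_j|\mathbf 1\{R_j\le\eta\}$.

After the replacement, the sum is $Z+A$. Here $Z$ comes from jobs present at $t_0$ and is determined by the history at $t_0$. The term $A$ comes from arrivals in $J$ and does not depend on the policy. Therefore
$$|Z+A|\le\int_JI+\sum_j\Big|\int_J\psi d_j\Big|+C\sum_j\int_J|d_j|\mathbf 1\{R_j\le\eta\}. \tag{4}$$

The variable $A$ is a Poisson sum, independent of $Z$, with terms bounded by $C\eta$. A class-1 job that arrives in the middle half of $J$ with $R_j\ge\eta$ contributes at least $\eta/4$. So $\operatorname{Var}A\ge cn\eta^3$, and Lemma 2 gives $\mathbf E|Z+A|\ge c\,\eta\sqrt{n\eta}$.

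Now sum (4) over $\lfloor\tau/\eta\rfloor$ consecutive windows. By (2), idle cores and pieces that are not light contribute at most $C\int_0^\tau\omega$.

A light piece contributes nothing to the second term of (4) in a window that it covers completely. It covers at most two windows partially, so its total contribution to that term is at most $|d_P|\min\{|P|,\eta\}$.

During a light piece, $R_j$ decreases at a rate bounded below. Its total contribution to the third term is therefore at most $C|d_P|\min\{|P|,\eta\}$. ∎

### 5.3 All scales at once

**Lemma 5.** *Let $1/n\le\eta_0<\eta_1\le\eta_*$, and put $p=\max_i\mathbf E\min\{1,\eta_1/X_i\}$. Every policy that uses at most $r$ resizes per job satisfies*
$$c\log\frac{\eta_1}{\eta_0}\le\frac{G}{\sqrt{n\eta_0}}+\sqrt{G(r+p)}.$$
*If sizes are phase-type and the policy is size-blind, the same holds with $p=\eta_1$.*

*Proof.* Assume $G<\infty$. Multiply the inequality of Lemma 4 by $\eta^{-3/2}$ and integrate over $[\eta_0,\eta_1]$. Since
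$$\int_0^{\eta_1}\min\{u,\eta\}\,\eta^{-3/2}\,d\eta\le4\sqrt{\min\{u,\eta_1\}},$$
we obtain
$$c\,\tau\sqrt n\log\frac{\eta_1}{\eta_0}\le\frac{2}{\sqrt{\eta_0}}\,\mathbf E\int_0^\tau\omega+4\,\mathbf E\sum_{P\text{ light}}|d_P|\sqrt{\min\{|P|,\eta_1\}}. \tag{5}$$
Take $\tau$ along the sequence of Lemma 1. We split the last sum into two parts.

*Jobs that have been resized by time $\tau$, or are still present.* These have at most $2(\text{number of resizes})+N(\tau)$ light pieces. By Cauchy–Schwarz and (2), they contribute at most $C\tau\sqrt{Gnr}+o(\tau)$.

*Jobs that completed without a resize.* Each has at most one light piece, whose length is at least a constant times the job's size. Hence the expected sum of $\min\{1,\eta_1/|P|\}$ over these pieces is at most $Cn\tau p$. By Cauchy–Schwarz and (2), they contribute at most $C\tau\sqrt{Gnp}+o(\tau)$.

For a size-blind policy, we instead bound the second part by $\sqrt{\eta_1}\sum|d_P|$. Each of these pieces ends in a completion. Phase-type sizes have bounded hazard rates, so a job in a light piece completes with intensity at most $C$. At most $n$ jobs run at once. Therefore
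$$\mathbf E\sum|d_P|\le C\,\mathbf E\sum_{P\text{ light}}|d_P||P|\le C\tau\sqrt{nG}+o(\tau). \tag{6}$$
Dividing (5) by $\tau\sqrt n$ proves both claims. ∎

**Proposition 2.** *Let sizes be phase-type. Every policy that uses at most $r$ resizes per job has $G\ge c\,g_{n'}(r)$, where $n'=n/\log n$. For size-blind policies, the same holds with $n'=n$.*

*Proof.* The second inequality in (6) holds for every policy. With Lemma 4 at $\eta=\eta_*$, it gives $c\sqrt n\le G+\sqrt{nG}$. So $G\ge c$.

Next set
$$\bar r=\max\{r,n'^{-1/3}\},\qquad x=e\,n'\min\{\bar r,1\}^3,\qquad \eta_1=n'^{2/3}/n,\qquad \eta_0=\eta_1x^{-1/3}.$$
Then $1/n\le\eta_0<\eta_1\le\eta_*$. Phase-type densities are bounded, so $p\le C\eta_1\log n$ for general policies. In both cases of the proposition, $p\le Cn'^{-1/3}\le C\bar r$. Lemma 5 gives
$$G\ge c\min\Big\{n'^{1/3}x^{-1/6}\log x,\ \frac{\log^2x}{\bar r}\Big\}\ge c\,\frac{\log^2x}{\bar r}.$$
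The last step uses $x^{1/6}\ge c\log x$ and $x^{1/3}\le Cn'^{1/3}\bar r$.

Together with $G\ge c$, this proves the claim for $r\le1$. For $r>1$, use also that $(\log^2r)/r$ is bounded. ∎

Proposition 2 implies all the lower bounds in Theorems 1 and 2. For Theorem 1, note that $\log(en'r^3)\ge\varepsilon\log n$ when $r\ge n^{-1/3+\varepsilon}$.

For the last claim of Theorem 2, compare $g_n$ with $g_{n/\log n}$. Their ratio is at most $C(\log n)^{1/3}$ when $r\le(n/\log n)^{-1/3}$. It is at most $(1+\log\log n)^2$ otherwise.

## 6 An order-optimal policy: Ladder

### 6.1 Intuition behind Ladder

Suppose that a pool of $m$ jobs absorbs fluctuations of $b$ cores. Each member deviates by about $b/m$, so the pool wastes about $b^2/m$. Demand moves by $b$ about $n/b^2$ times per unit time, so the pool uses about $m/b^2$ resizes per arriving job.

The product of these two costs does not depend on $b$ or $m$. Spreading a total waste $B$ evenly over $L$ scales therefore costs $L^2/B$ resizes per job.

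The main difficulty is stability. Shrinking a job delays its departure, which feeds back into the demand that the pools are tracking.

### 6.2 Defining Ladder

Ladder has a buffer $B\geq 1$ and a top scale $H\le\sqrt n$. Set
$$L=\lfloor\log_2(H/B)\rfloor,\qquad K=\min\{H^2/B,\ n^{2/3}\}.$$
For $0\le l\le L$, set
$$b_l=2^lB,\qquad m_l=\Big\lceil\min\Big\{\frac{(L+1)b_l^2}{B},\ \gamma n2^{l-L}\Big\}\Big\rceil,\qquad M=\sum_lm_l.$$
The constant $\gamma>0$ is small enough that $(k_i^*+1)(M+1)\le\rho_in/2$ for every class. We write $\hat y$ for $y$ clipped to $[-K,K]$.

**Definition 1 (Ladder).** Each job receives a permanent *base width* $w_j$ on arrival. The *excess demand* is $Y=\sum_{j\text{ present}}w_j-n$.

1. **Anchors.** Keep numbers $y_0,\dots,y_L$, initially equal to $Y$. Reset $y_l$ to $Y$ whenever $|Y-y_l|\ge b_l$. Put $y_{L+1}=0$ and
$$z_l=\hat y_l-\hat y_{l+1}+B\,\mathbf 1\{l=0\}.$$
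2. **Pools.** The pools are *open* when at least $M$ class-1 jobs are present. The $M$ oldest class-1 jobs then hold seats, $m_l$ of them in pool $l$. When a seated job completes, the oldest unseated class-1 job takes its seat. When the pools are closed, no job is seated.
3. **Allocation.** A job in pool $l$ gets $w_j-z_l/m_l$ cores. Unseated jobs get their base widths in order of arrival, until one does not fit. That job and all later ones wait.

We use two versions. Both are size-blind.

- **Plain Ladder** has $H=\sqrt n$, $1\le B\le n^{1/3}$ and $w_j=k_j^*$.
- **Nudged Ladder** requires all $k_i^*>1$. It has $H=\sqrt{n/B}$ and $n^{1/4}\le B\le\delta_0n^{1/3}$, for a small constant $\delta_0$. Class $i$ runs its own copy on $\rho_in$ private cores. In that copy it plays the role of class 1, and $Y=\sum w_j-\rho_in$. An arriving job gets base width $k_i^*-1/H$ if it finds $Y>0$, and $k_i^*+1/H$ otherwise.

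We record some consequences of the definition. Since $|Y-y_l|<b_l$,
$$\hat Y\le\sum_lz_l\le\hat Y+2B,\qquad |z_l|\le4b_l\ \ (l<L),\qquad |z_L|\le\min\{K,|\hat Y|+H\}. \tag{7}$$
Using $H/2\le b_L\le H$ and the definition of $m_l$, we get
$$\sum_l|z_l|\le|\hat Y|+5H,\qquad \frac{|z_l|}{m_l}\le\frac4{L+1}+o(1),\qquad \sum_l\frac{b_l^2}{m_l}\le B+\frac{2H^2}{\gamma n}\le CB. \tag{8}$$
In Plain Ladder, $L\to\infty$. In Nudged Ladder, a small $\delta_0$ makes $L$ as large as we wish. So all running jobs stay close to their relaxed widths, and the allocations are valid. The seated jobs fit by the choice of $\gamma$.

Let $D$ be the total base width of the waiting jobs. If $D>0$, then $I\le C$. Also
$$I-D=\sum_lz_l-Y\quad\text{(pools open)},\qquad I-D=-Y\quad\text{(pools closed)}. \tag{9}$$

### 6.3 The cost of Ladder

The next lemma reduces the analysis to a moment bound. For Nudged Ladder, it applies to each copy.

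**Lemma 6.** *Suppose that a process $V\geq 0$ satisfies the following conditions:*

- *$\langle e^{aV/H}\rangle\le C$ for some constant $a>0$;*
- *$|Y|\le CV$ and $|\mathcal DY|\le C(V+n/H)$;*
- *$V\ge cn$ whenever $N_1\le M$.*

*Then $\langle\omega\rangle\le CB$, and the policy uses at most $CL^2/B$ resizes per job.*

*Proof.* **Waste.** When the pools are open, (7) and (9) give $I+D\le CB+C(|Y|-K)^+$. We claim that $\langle(|Y|-K)^+\rangle\le CB$. If $K=H^2/B$, this follows from $(|Y|-K)^+\le Y^2/K$. If $K=n^{2/3}$, it follows from the exponential moment.

When the pools are closed, $I+D\le |Y|+C$ and $V\ge cn$. These states contribute $o(1)$. Since waiting jobs waste at most $CD$, idle cores and waiting jobs together waste $O(B)$.

Running jobs waste at most $C\sum_lz_l^2/m_l$, plus $Cn/H^2=CB$ in Nudged Ladder. By (7), $\langle z_l^2\rangle\le Cb_l^2$ for every $l\le L$. So (8) bounds this waste by $CB$.

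**Resizes.** There are four sources. All rates below are long-run expected rates per unit time.

*Anchor resets.* Between resets, $(Y-y_l)^2$ has drift at most $2b_l|\mathcal DY|+Cn$. Each reset lowers it by at least $b_l^2$. Since $\langle|\mathcal DY|\rangle\le Cn/H$ and $b_l\le H$, resets of $y_l$ occur at rate at most $Cn/b_l^2$. Each one resizes at most $2m_l\le CLb_l^2/B$ jobs. Summing over $l$ gives a rate of at most $CnL^2/B$.

*Seat changes.* Seated jobs complete at total rate at most $CM\le CnL/B$. Each such completion resizes the job that takes the seat.

*Events before or after which the pools are closed.* These start from states with $N_1\le M$, and each causes at most $2n$ resizes. They contribute at most $Cn^2\langle\mathbf 1\{V\ge cn\}\rangle=o(1)$.

*Pausing and resuming.* We claim that no job is paused at an event that finds and leaves the pools open. The total amount shed by the pools is $\hat y_0+B$.

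If $\hat y_0$ does not decrease, all previously running jobs that remain still fit. A seat change does not affect this. In Plain Ladder the new holder has the same base width as the old one, and in Nudged Ladder it was already running.

If $\hat y_0$ decreases, then $y_0$ has just been reset to a value $Y<K$. So $Y\le\hat Y\le\sum_lz_l$, and every job fits.

Thus all pauses were counted under the third source, and each pause is followed by at most one resumption. Dividing the total rate by $\lambda n$ completes the proof. ∎

### 6.4 The stability of Plain Ladder

We track the expected work that remains to be done in each phase. Shrinking a job frees a larger share of its cores than of its speed, and this makes the $\ell^1$ norm of the work imbalance contract.

**Lemma 7.** *For phase-type sizes, Plain Ladder satisfies the hypotheses of Lemma 6.*

*Proof.* Here $H=\sqrt n$ and $K=n^{2/3}$.

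**Step 1: dynamics.** Index the phases of all classes by $h$. Let $Q$ be the block-diagonal sub-generator for jobs running at their relaxed widths. Put $q=-Q\mathbf 1\ge0$ and $U=(-Q)^{-1}\ge0$. Let $\alpha$ be the row vector whose class-$i$ block is $\lambda_ik_i^*$ times the initial phase distribution. Define row vectors by
$$x_h=\sum_{j\text{ in phase }h}k_j^*-n(\alpha U)_h,\qquad u_h=\sum_{j\text{ in phase }h}k_j^*\big(1-\sigma_j(k_j)\big),\qquad \xi=xU.$$
Then $\mathcal Dx=n\alpha+(x+n\alpha U-u)Q=(x-u)Q$, and hence
$$\mathcal D\xi=\xi Q+u. \tag{10}$$

Let $Y_i=k_i^*N_i-\rho_in$, so that $Y=\sum_iY_i$. Because $x=-\xi Q$, the quantity $Y_i$ is the sum of $\xi_hq_h$ over the phases of class $i$. Put $\zeta_h=\sqrt{\xi_h^2+n}$. Then $\sum_i|Y_i|\le\zeta q$.

**Step 2: the feedback is small.** Fix $\theta$ with $k_1^*\sigma_1'(k_1^*)<\theta<1$. Define the increasing function
$$F(y)=y-(1-\theta)\min\{y,K\}.$$
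We claim that
$$\|u\|_1\le F(\zeta q)+C\sqrt n. \tag{11}$$

Only seated and waiting jobs contribute to $u$. Suppose that the pools are open. By (8), seated jobs contribute at most $\theta\sum_l|z_l|\le\theta\min\{|Y|,K\}+5\sqrt n$. By (7) and (9), waiting jobs contribute $D\le(Y-K)^++C$. The total is at most $F(|Y|)+C\sqrt n$.

Suppose instead that the pools are closed. Then $Y_1\le-\rho_1n/2\le-K$, so
$$\|u\|_1=D\le Y^++C\le\sum_i|Y_i|-K+C\le F(\zeta q)+C.$$
This proves (11).

**Step 3: a Lyapunov function.** The vector $\xi$ has bounded jumps at total rate at most $Cn$. The second derivative of $\sqrt{y^2+n}$ is at most $n^{-1/2}$. The off-diagonal entries of $Q$ are nonnegative, and $\xi_h^2/\zeta_h\ge\zeta_h-\sqrt n$. So (10) gives
$$\mathcal D\zeta_h\le(\zeta Q)_h+|u_h|+C\sqrt n.$$
Put $V_1=\zeta\mathbf 1$ and $V_2=\zeta U\mathbf 1$. By (11),
$$\mathcal DV_1\le-(1-\theta)\min\{\zeta q,K\}+C\sqrt n,\qquad \mathcal DV_2\le-V_1+C\zeta q+C\sqrt n.$$

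For a small constant $\delta>0$, define
$$V=V_1+\delta K\log(1+V_2/K).$$
The quantities $V$, $V_1$ and $V_2$ are within constant factors of each other, and $\zeta q\le CV_2$. By concavity, the drift of $K\log(1+V_2/K)$ is at most
$$\frac K{K+V_2}\,\mathcal DV_2\le-c\min\{V,K\}+C\min\{\zeta q,K\}+C\sqrt n.$$
Taking $\delta$ small therefore gives
$$\mathcal DV\le-c\min\{V,K\}+C\sqrt n.$$

Since $V$ has bounded jumps and $K/\sqrt n\to\infty$, Lemma 3 applies with $H=\sqrt n$. Finally, $\sum_i|Y_i|\le CV$ and $|\mathcal DY|=|(x-u)q|\le CV$. If $N_1\le M$, then $|Y_1|\ge\rho_1n/2$, so $V\ge cn$. ∎

**Proof of Theorem 1.** The lower bound was proved in Section 5. By Lemmas 1, 6 and 7, Plain Ladder has $G\le CB$ and uses at most $C_1(\log^2n)/B$ resizes per job. Take
$$B=\max\{1,\ C_1(\log^2n)/r\}.$$
This is at most $n^{1/3}$ when $r\ge n^{-1/3+\varepsilon}$ and $n$ is large. ∎

## 7 Smaller budgets

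Choosing the width of an arriving job costs no resize. Nudged Ladder uses this choice to cut fluctuations from $\sqrt n$ to $\sqrt{n/B}$, which removes the top rungs of the ladder. At $B=n^{1/3}$, no rungs are needed.

**Lemma 8.** *Let sizes be exponential, with all $k_i^*>1$. Then each copy of Nudged Ladder satisfies the hypotheses of Lemma 6. The same policy with $H=n^{1/3}$ and no pools never resizes, and has $G\le Cn^{1/3}$.*

*Proof.* Fix a class and drop its index. Let $\tilde n=\rho n$ be its number of cores, and let $\nu$ be the completion rate at width $k^*$. The arrival rate is then $\nu\tilde n/k^*$. Put $\chi=1$ if $Y>0$, and $\chi=-1$ otherwise. We have
$$\mathcal DY=\frac{\nu\tilde n}{k^*}\Big(k^*-\frac\chi H\Big)-\nu\sum_{j\text{ running}}\sigma(k_j)w_j.$$

Because $B\ge n^{1/4}$, we have $K\le\sqrt n$, and so $\sum_l|z_l|=O(\sqrt n)$. Replacing $\sigma(k_j)$ by $\sigma(w_j)$ thus changes the drift by $O(\sqrt n)$.

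By (9), $D=Y^++O(\sqrt n)$. The running jobs therefore have total base width $\tilde n-Y^-+O(\sqrt n)$, where $Y^-=\max\{-Y,0\}$. In particular, there are at most $(1+o(1))\tilde n/k^*$ of them.

Fix $\theta$ with $k^*\sigma'(k^*)<\theta<1$. For large $n$, every job has $|\sigma(w_j)-1|\,w_j\le\theta/H$. Since $\sqrt n=o(n/H)$, we conclude that
$$\mathcal DY=\nu Y^--\frac{\nu\tilde n}{k^*H}(\chi+\vartheta),\qquad |\vartheta|\le\theta+o(1).$$
Hence $\chi\,\mathcal DY\le-cn/H$ and $|\mathcal DY|\le C(|Y|+n/H)$.

Now take $V=\sqrt{Y^2+H^2}$. Taylor's theorem gives
$$\mathcal DV\le-c\,\frac nH\cdot\frac{|Y|}{V}+C\,\frac{nH^2}{V^3},$$
so Lemma 3 applies. If at most $M$ jobs are present, then $Y\le-\tilde n/2$. This verifies the hypotheses of Lemma 6.

Without pools, the same calculation holds with every $z_l=0$. Jobs start in order of arrival and are never paused. Also $I+D\le|Y|+C$, so $\langle\omega\rangle\le C(H+n/H^2)$. For $H=n^{1/3}$ this is $O(n^{1/3})$. ∎

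**Proof of Theorem 2.** Only the upper bound remains. For $r\ge n^{-1/4}$ it follows from Theorem 1. Otherwise put $x=nr^3$, and let $x_0$ be a large constant.

If $x\le x_0$, then $g_n(r)\ge cn^{1/3}$, and the policy without pools suffices.

Now let $x>x_0$. By Lemmas 1, 6 and 8, Nudged Ladder has $G\le CB$ and uses at most $C_2\log^2(n/B^3)/B$ resizes per job, for some $C_2\ge1$. Take $B=C_2(\log^2x)/r$.

Then $B\ge1/r\ge n^{1/4}$. Also $B/n^{1/3}=C_2x^{-1/3}\log^2x\le\delta_0$ if $x_0$ is large. Since $1\le n/B^3\le x$, the policy uses at most $r$ resizes per job, and $G\le Cg_n(r)$. ∎

## 8 Conclusion

First-order optimality in CAM hides a sharp trade-off between response time and resizing. With Poisson arrivals and phase-type sizes, a constant number of resizes per job brings the gap within a factor $\log^2n$ of the best possible order. Removing that factor takes order $\log^2n$ resizes per job, even if job sizes are known.

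Our results give orders of magnitude, and we have not optimized constants. They bound the average number of resizes, so individual jobs may be resized more often. They also rely on fractional allocations and strict concavity.

Two cases remain open. For general phase-type sizes, we have not determined the gap when $r\le n^{-1/3+o(1)}$. For exponential sizes in that range, our bounds for policies that know job sizes differ by up to a factor $(\log n)^{1/3}$.

## Appendix: Proof of Proposition 1

We find a test function on which small changes of width have no first-order effect.

Scale time so that a job runs for one time unit at width $k^*$, and put $\theta=k^*\sigma'(k^*)\in(0,1)$. By Hadamard's factorization theorem, the equation $e^z=1+\theta z$ has infinitely many complex roots. Fix a root of large modulus. It satisfies $a:=\operatorname{Re}z=\log|1+\theta z|>0$. Define
$$f(w)=\int_0^{1/\sigma(w)}we^{-zt}\,dt=\frac{w\,(1-e^{-z/\sigma(w)})}{z}.$$
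Then
$$f(k^*)=k^*\theta e^{-z}\ne0,\qquad f'(k^*)=\frac{e^{-z}(e^z-1-\theta z)}{z}=0.$$

We claim that for every $w\ge1$,
$$|f(w)-f(k^*)|\le C\int_0^{1/\sigma(w)}e^{-at}\varphi(w)\,dt. \tag{12}$$
Running times are bounded, so the integral is at least $c\,\varphi(w)/\sigma(w)$. Near $k^*$, (12) follows from $f'(k^*)=0$ and (1). Away from $k^*$, the left side is at most $Cw/\sigma(w)$, and $\varphi(w)\ge cw$. This proves (12).

Fix a time $t_0$, and integrate $I+\sum_jk_j=n$ against $e^{-z(t-t_0)}$ over $t>t_0$. Since the policy never resizes, the contribution of jobs that have already started is determined at time $t_0$. A job that starts at time $t_j>t_0$ with width $w$ contributes $e^{-z(t_j-t_0)}f(w)$.

In each such term, replace $f(w)$ by $f(k^*)$. Also replace $t_j$ by the later of $t_0$ and the job's arrival time. By (12), and because a waiting job wastes $\varphi(0)>0$ per unit time, the total error is bounded by a constant times the discounted waste. We obtain
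$$|Z+f(k^*)A|\le C\int_{t_0}^\infty e^{-a(t-t_0)}\omega(t)\,dt.$$
Here $Z$ is determined at time $t_0$, and $A$ is the sum of $e^{-z(t-t_0)}$ over all arrival times $t>t_0$.

The real part of $A$ is a Poisson sum with bounded terms and variance of order $n$. Dividing by $f(k^*)$ and applying Lemma 2 gives
$$c\sqrt n\le\mathbf E\int_{t_0}^\infty e^{-a(t-t_0)}\omega(t)\,dt.$$
Assume $G<\infty$, and average this over $t_0\in[0,\tau/2]$, with $\tau$ along the sequence of Lemma 1. Since $\mathbf E\omega(t)\le Cn(1+t)$, the contribution of times $t>\tau$ vanishes. Hence $G\ge c\sqrt n$, and so $\Delta\ge c\,n^{-1/2}$. ∎
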